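# Differentially Private Inference in High-Dimensional Regression with Bounded Covariates: Minimax Length up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how short a differentially private (DP) confidence interval for one coefficient of a sparse linear model can be. The covariates are bounded and have a well-conditioned covariance matrix, but need not be jointly sub-Gaussian. The errors are Gaussian with bounded variance. The regression vector has bounded norm and at most $s$ nonzero entries, and the relevant column of the precision matrix has at most $k$. For $p\ge n$, $\delta\le\varepsilon\le1$, $s\log p=o(\sqrt n)$ and $s\log^2p=o(n\varepsilon)$, we show that the minimax length under $(\varepsilon,\delta)$-DP is, up to powers of $\log p$,
$$\frac1{\sqrt n}+\frac{\sqrt{\min\{k,\ s(1+\varepsilon\sqrt n)\}}}{n\varepsilon}.$$
Without privacy the length has order $n^{-1/2}$ for every $k$. With privacy, this order is attainable if and only if $\min(k,s^2)\lesssim n\varepsilon^2$, again up to logarithms. The lower bound holds for an explicit binary design that is known to the statistician. Our general upper bound is not computationally efficient. For unrestricted $k$, polynomially small $\delta$ and $\varepsilon\ge n^{-1/4}\log^{3/2}p$, a polynomial-time procedure attains the resulting rate $n^{-1/2}+s^{1/2}n^{-3/4}\varepsilon^{-1/2}$ up to a factor $\log p$.

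## 1 Introduction

A regression on confidential records is often run to learn about one effect, with all other covariates serving as controls. Differential privacy (Dwork et al., 2006) allows such an effect to be published while limiting what is revealed about each record. This requires that no record has much influence on the answer. For that reason private regression methods usually assume bounded covariates, a property the curator can enforce. We ask what inference is possible under this assumption.

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$ from the model
$$y=x^\top\beta+\xi ,$$
where $\xi$ is Gaussian and $\beta$ has at most $s$ nonzero entries. The target is $\beta_1$. We write $\Sigma=\mathbb Exx^\top$, and $k$ bounds the number of nonzero entries in the first column of $\Sigma^{-1}$.

Without privacy, the debiased Lasso gives intervals of length $O(n^{-1/2})$ when $s\log p=o(\sqrt n)$ (Zhang and Zhang, 2014; van de Geer et al., 2014). Javanmard and Montanari (2014) showed that $k$ need not be small. For Gaussian designs with unknown covariance, Cai and Guo (2017) obtained the minimax length $n^{-1/2}+s\log p/n$.

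Cai, Li, Xia and Zhang (2026), henceforth CLXZ, built a private debiased Lasso on the estimator of Cai, Wang and Zhang (2021). Their Theorem 2 gives intervals of length $O(n^{-1/2})$. Besides bounded covariates and eigenvalues, it assumes that $x$ is a sub-Gaussian vector, that $\max(s,k)\log p\log n=o(\sqrt n)$, and that $\varepsilon\gg n^{-1/4}$. Shen et al. (2025) developed private debiasing for quantile regression. Asi et al. (2025) and Brown et al. (2026) studied private estimation of one parameter without sparsity. Recent private lower bounds in sparse regression concern support recovery (Gu and Cai, 2026) and signal detection (Hung, 2026). Closest to our lower bound is Chen et al. (2025), who found that private regression is governed by $L_1$ analogues of the covariance matrix. We study how that effect interacts with an unknown sparse nuisance vector.

We remove the sub-Gaussian assumption of CLXZ and let $k$ be arbitrary. Under Conditions 1–3 below, our contributions are as follows.

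1. We prove that every private interval has worst-case length at least of order
$$\frac1{\sqrt n}+\frac{\sqrt{d_*}}{n\varepsilon},\qquad d_*=\min\{k,\ s(1+\varepsilon\sqrt n)\},\tag{1}$$
up to a factor $\log^{1/4}n$. If $\min(k,s^2)/(n\varepsilon^2)\to\infty$, valid intervals cannot have length $O(n^{-1/2})$ even at $\beta=0$.
2. We attain (1) up to a factor $\log^{3/2}p$ under pure DP, by a procedure that is not efficient. Its length is $O(n^{-1/2})$ whenever $\min(k,s^2)\log^4p\le n\varepsilon^2$.
3. For $k=p$, polynomially small $\delta$ and $\varepsilon\ge n^{-1/4}\log^{3/2}p$, we attain (1) up to a factor $\log p$ in polynomial time.

To our knowledge, the rate (1) and the boundary $\min(k,s^2)\asymp n\varepsilon^2$ are new. The hard design is not sub-Gaussian with a bounded constant. The lower bound therefore limits extensions of the theorem of CLXZ and does not contradict it.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbf e_1$ for the first basis vector, and $X$ for the design matrix. The map $\Pi_R$ clips a number to $[-R,R]$. The length of an interval $I$ is $|I|$. The standard normal density is $\varphi$, the unit mass at $a$ is $\iota_a$, and TV is total variation distance. The numbers $L\ge3$ and $\alpha\in(0,1/4]$ are fixed. Unless stated otherwise, positive constants $c,C,C_0,\dots$ depend only on them.

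## 2 Preliminaries

A data set $D$ consists of $n$ records in $[-1,1]^p\times\mathbb R$. Two data sets are neighbors if they differ in one record.

**Definition 1** (Dwork et al., 2006). A randomized map $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for all neighbors $D,D'$ and all measurable $E$.

**Condition 1.** $\|x\|_\infty\le1$, $\mathbb Ex=0$, and the eigenvalues of $\Sigma$ lie in $[1/L,L]$. The vector $w^*=\Sigma^{-1}\mathbf e_1$ satisfies $\|w^*\|_0\le k$.

**Condition 2.** $\|\beta\|_0\le s$ and $\|\beta\|_2\le1$. The error $\xi$ is $N(0,\sigma^2)$ with $\sigma\le1$, and is independent of $x$.

**Condition 3.** The integers $s\ge1$ and $1\le k\le p$, and the parameters $\varepsilon>0$ and $\delta\ge0$, may depend on $n$. They satisfy $p\ge n$, $\delta\le\varepsilon\le1$, $s\log p=o(\sqrt n)$ and $s\log^2p=o(n\varepsilon)$.

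Taking $k=p$ imposes no sparsity on the precision matrix. Let $\mathcal P(s,k)$ be the set of laws that satisfy Conditions 1 and 2. The minimax length is
$$\mathcal L(s,k)=\inf_I\sup_{P\in\mathcal P(s,k)}\mathbb E_P|I|,$$
where $I$ ranges over $(\varepsilon,\delta)$-DP intervals with $\mathbb P_P(\beta_1\in I)\ge1-\alpha$ for all $P\in\mathcal P(s,k)$.

Both of our procedures end with the same step, an instance of the exponential mechanism (McSherry and Talwar, 2007). Put $K=\lceil8\log n/\varepsilon\rceil$. A *counting score* assigns to each data set a nondecreasing function $h_D:\mathbb R\to[0,2K]$, with $|h_D-h_{D'}|\le1$ for neighbors.

**Algorithm 1** (Private crossing point). *Input:* a counting score $h_D$.

1. For $t$ in the grid $[-3,3]\cap n^{-1}\mathbb Z$, set $U(t)=\max\{h_D(t-1/n)-K,\ K-h_D(t+1/n),\ 0\}$.
2. Draw a grid point $t$ with probability proportional to $\exp\{-\varepsilon U(t)/4\}$, and output $\hat t=\Pi_1(t)$.

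**Lemma 1.** *Algorithm 1 is $(\varepsilon/2,0)$-DP. Suppose that $|\beta_1|\le1$, that $h_D(t)=0$ for $t<\beta_1-r$, and that $h_D(t)=2K$ for $t>\beta_1+r$. Then $|\hat t-\beta_1|\le r+1/n$ with probability at least $1-7/n$.*

## 3 Lower Bounds for Differentially Private Confidence Intervals

We first describe the design. Let $q\ge2$ be an integer, $d=q^2<p$ and $G=\{2,\dots,d+1\}$. Let $\zeta,\zeta'$ be independent uniform signs. Independently, let $z$ be uniform among the vectors in $\{-1,1\}^d$ whose entries sum to $q$. Such vectors exist because $d$ and $q$ have the same parity. Define the law $Q_d$ by
$$(x_1,x_G)=\begin{cases}(\zeta,\ \zeta z)&\text{with probability }1-1/d,\\(\zeta,\ \zeta'\mathbf 1)&\text{with probability }1/d,\end{cases}$$
with independent uniform signs in the remaining coordinates. In most records, $x_1$ is the majority vote of $d$ other covariates, always won by the same margin. In the rare remaining records those covariates are unanimous.

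Let $u$ be the unit vector with entries $1/q$ on $G$ and zero elsewhere.

**Lemma 2.** *The law $Q_d$ satisfies Condition 1 whenever $k\ge d+1$. Moreover, $\mathbb E|x^\top(\mathbf e_1-u)|=1/q$.*

Moving $\beta$ along $\mathbf e_1-u$ affects only the rare records. A non-private method can rely on these records. A private method cannot detect a move shorter than about $\sqrt d/(n\varepsilon)$.

The direction has $d+1$ nonzero entries, so a two-point argument needs $d\lesssim s$. No sparse direction is substantially less visible, since every $2s$-sparse $h$ satisfies
$$\mathbb E|x^\top h|\ge\frac{\mathbb E(x^\top h)^2}{\|h\|_1}\ge\frac{\|h\|_2}{L\sqrt{2s}}.$$
To take $d$ much larger than $s$, we use sampling noise and privacy in turn. Sampling noise hides the difference between a random sparse vector and a dense shift of another one. Privacy then hides the move that undoes the shift. The first step rests on the following lemma.

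**Lemma 3.** *Let $0<\kappa\le1/2$, let $J\ge1$ be an integer, and let $0\le\mu\le\kappa/(3\sqrt J)$. There are probability measures $\nu_0,\nu_1$ on $[-\sqrt J/3,\sqrt J/3]$ with $\nu_0(\{0\})\ge1-\kappa$, $\nu_1(\{\mu\})\ge1-\kappa$ and*
$$\chi^2(\nu_1*\varphi\,\|\,\nu_0*\varphi)\le5\kappa^23^{-J}.$$

Lemma 3 is a form of the lower bound of Kotekal and Gao (2024) for locating an empirical null distribution. We include a short proof by moment matching, in the manner of Lepski et al. (1999) and Cai and Low (2011).

Call $\beta$ *admissible* if $\|\beta\|_0\le s$ and $\|\beta\|_2\le1$. Call an interval *valid under $Q$* if it has coverage at least $1-\alpha$ for every admissible $\beta$ when $x\sim Q$ and $\sigma=1$. Such an interval may depend on $Q$.

**Theorem 1.** *Assume Condition 3, and put*
$$\Lambda=\log\Big(e+\frac{s}{\varepsilon\sqrt n}\Big),\qquad d_\circ=\min\Big\{k,\ \max\Big(s,\ \frac{s\varepsilon\sqrt n}{\sqrt\Lambda}\Big)\Big\}.$$
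*For all large $n$ there is a law $Q$ on $\{-1,1\}^p$, satisfying Condition 1, such that every $(\varepsilon,\delta)$-DP interval valid under $Q$ obeys*
$$\sup_{\beta\ \mathrm{admissible}}\mathbb E_\beta|I|\ \ge\ c\Big(\frac1{\sqrt n}+\frac{\sqrt{d_\circ}}{n\varepsilon}\Big).$$
*In particular, the right side is a lower bound for $\mathcal L(s,k)$.*

For large $n$ we have $\Lambda\le\log n$ and $d_\circ\ge d_*/(2\sqrt\Lambda)$, so Theorem 1 gives (1) up to $\log^{1/4}n$. When $k=p$ and $\varepsilon\ge n^{-1/2}$, the second term of (1) has order
$$\frac{\sqrt s}{n^{3/4}\sqrt\varepsilon}=\Big(\frac{s}{\sqrt n}\cdot\frac1{n\varepsilon}\Big)^{1/2}.$$
Apart from logarithms, this is the geometric mean of the non-private $\ell_1$ error for $\beta$ and the privacy cost of one scalar mean.

CLXZ choose the sparsity from the data with a private information criterion. One might hope that such a step shortens the interval when the true model is small. The next theorem shows that it cannot restore the length $n^{-1/2}$.

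**Theorem 2.** *Assume Condition 3 and $s\ge\varepsilon\sqrt n$. For all large $n$ there is a law $Q$ on $\{-1,1\}^p$, satisfying Condition 1, such that every $(\varepsilon,\delta)$-DP interval valid under $Q$ obeys*
$$\mathbb E_{\beta=0}|I|\ \ge\ \frac c{\sqrt n}\min\Big\{\Big(\frac{k}{n\varepsilon^2}\Big)^{1/2},\ \Big(\frac{s^2}{n\varepsilon^2}\Big)^{1/6}\Big\}.$$

## 4 Differentially Private Confidence Interval of Near-Optimal Length

We use a debiased estimator whose weights are confined to an $\ell_1$ ball of radius $B$. Neither nuisance estimate is released. Instead, we show that the estimator stays accurate after any small set of records is deleted.

Fix an integer $H\ge0$, the largest number of deletions, and put $\lambda=2\sqrt{\log p/n}+2H\sqrt{\log n}/n$. For $A\subset[n]$, let $\widehat\Sigma_A=n^{-1}\sum_{i\notin A}x_ix_i^\top$ and define
$$\hat w_A\in\arg\min_{\|w\|_1\le B}\ \tfrac12w^\top\widehat\Sigma_Aw-w_1,\tag{2}$$
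$$\hat\beta_A\in\arg\min\Big\{\|b\|_1:\ \Big\|\frac1n\sum_{i\notin A}x_i(y_i-x_i^\top b)\Big\|_\infty\le\lambda\Big\}.$$
The second program is the Dantzig selector (Candès and Tao, 2007), and any least squares solution is feasible for it. Ties are broken by a fixed measurable rule that sees only the program being solved.

Let $v_A\in\mathbb R^n$ have entries $x_i^\top\hat w_A\,1\{i\notin A\}$, and set
$$f_A=\hat\beta_{A,1}+n^{-1}v_A^\top(y-X\hat\beta_A).$$
The value $f_A$ does not depend on the records in $A$.

**Algorithm 2** (Private interval from deleted samples). *Input:* a radius $B$ and a number $r$.

1. With $H=2K$, define
$$h_D(t)=\min\{|A|:\ f_{A'}\ge t\text{ for every }A'\supseteq A\text{ with }|A'|<2K\}.$$
2. Obtain $\hat t$ from Algorithm 1, and output $[\hat t-r-1/n,\ \hat t+r+1/n]$.

This conversion of deletion stability into privacy is due to Linder et al. (2025), who build on Fang et al. (2022). What we add is the stability analysis in Lemmas 5 and 6.

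**Lemma 4.** *If $2K\le n$, then $h_D$ is a counting score and Algorithm 2 is $(\varepsilon/2,0)$-DP.*

**Lemma 5.** *Assume Condition 1. Form (2) and $v_A$ from a sample of any size $m$, with $m$ in place of $n$. Let $B\ge1$ and $B^2(H+\log p)\le m$. With probability at least $1-2p^{-3}$, every $A$ with $|A|\le H$ satisfies*
$$\|\widehat\Sigma_A\hat w_A-\mathbf e_1\|_\infty\le C\Big(\frac{1\{B<2L\sqrt k\}}{B}+\sqrt{\frac{\log p}m}+\frac{BH}m\Big),$$
$$\|v_A\|_2^2\le Cm,\qquad\|v_A-v_\emptyset\|_2^2\le HB^2 .$$

The last inequality is deterministic and needs no curvature of $\widehat\Sigma_A$. This is what allows $k$ to exceed $\sqrt n$.

**Lemma 6.** *Assume Conditions 1–3, $sH\log p=o(n)$, $B\ge1$ and $B^2(H+\log p)\le n$. For all large $n$, with probability at least $1-\alpha/2-10/n$,*
$$\max_{|A|\le H}|f_A-\beta_1|\le r(B,H):=C_0\Big(\frac1{\sqrt n}+\frac{BH\sqrt{\log n}}n+\frac{s\lambda}B\,1\{B<2L\sqrt k\}\Big).$$

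The second term is the cost of privacy, and it grows with the influence $B$ of one record. Lowering $B$ breaks the orthogonality on which debiasing relies. The third term is the resulting bias, which is of first order in the error of $\hat\beta_A$. Balancing the two gives (1).

**Theorem 3.** *Assume Condition 3, and run Algorithm 2 with $B=2L\sqrt{d_*}$ and $r=r(B,2K)$. For all large $n$, the interval is $(\varepsilon,0)$-DP, has coverage at least $1-\alpha$ on $\mathcal P(s,k)$, and has length at most*
$$C\Big(\frac1{\sqrt n}+\frac{\sqrt{d_*}\,\log^{3/2}p}{n\varepsilon}\Big).$$

**Corollary 1.** *Assume Condition 3.*

*(i) Without privacy, the minimax length over $\mathcal P(s,k)$ has order $n^{-1/2}$ for every $k$.*

*(ii) If $\min(k,s^2)\log^4p\le n\varepsilon^2$, then $\mathcal L(s,k)\asymp n^{-1/2}$. Algorithm 2 attains this with inputs that do not depend on $s$ or $k$.*

*(iii) If $\min(k,s^2)/(n\varepsilon^2)\to\infty$, then $\sqrt n\,\mathcal L(s,k)\to\infty$.*

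For an example, take $p=n^2$, $s\asymp n^{2/5}$, $\varepsilon=n^{-1/5}$ and $\delta=n^{-1.1}$. These values meet the rate conditions of CLXZ, whose theorem then covers sub-Gaussian designs with $k$ up to about $n^{1/2}$. Over all bounded well-conditioned designs, the minimax length is as follows, up to logarithms.

| Precision sparsity | Minimax length |
|---|---|
| $k\le n^{3/5}$ | $n^{-1/2}$ |
| $n^{3/5}\le k\le n^{7/10}$ | $\sqrt k\,n^{-4/5}$ |
| $k\ge n^{7/10}$ | $n^{-9/20}$ |

## 5 Differentially Private Confidence Interval in Polynomial Time

Algorithm 2 examines $n^{O(K)}$ subsets. We now give an efficient procedure for $k=p$, in essentially the privacy range of CLXZ.

**Condition 4.** $\varepsilon\ge n^{-1/4}\log^{3/2}p$, and $\delta=n^{-c_\delta}$ for a fixed $c_\delta\ge1$.

In this section and its proofs, constants may also depend on $c_\delta$.

The first step is a private pilot estimate. It follows the noisy thresholding method of Cai, Wang and Zhang (2021) and uses the peeling step of Dwork, Su and Zhang (2021). Because the design is only bounded, the clipping level starts high and decreases with the error.

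**Algorithm 3** (Private pilot). Set $b^0=0$, $\rho_t=\{1-1/(2L^2)\}^t$ and $s'=\lceil576L^4s\rceil$. Let $T$ be the first $t$ with $\rho_t<C_1\sqrt{s\log p/n}$, and let $\varepsilon_0=\varepsilon/\{8\sqrt{2s'T\log(1/\delta)}\}$. For $t=0,\dots,T-1$:

1. With $R_t=2\sqrt{\log n}+3L^2\sqrt s\,\rho_t$, compute $\hat g=n^{-1}\sum_ix_i\Pi_{R_t}(x_i^\top b^t-y_i)$.
2. Repeat $s'$ times: among the indices not yet selected, select the maximizer of $|\hat g_j|$ plus noise. Let $\tilde g_j$ be $\hat g_j$ plus noise for selected $j$, and zero otherwise. Each noise variable is a fresh Laplace variable of scale $4R_t/(n\varepsilon_0)$.
3. Obtain $b^{t+1}$ by soft-thresholding $b^t-\tilde g/L$ at level $2\theta_t$, where $\theta_t=\rho_t/(8L^2\sqrt s)$.

Output $\tilde\beta=b^T$.

**Lemma 7.** *Assume Conditions 1–4, and let $C_1$ be a sufficiently large constant. For all large $n$, Algorithm 3 is $(\varepsilon/2,\delta)$-DP. With probability at least $1-7/n$,*
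$$\|\tilde\beta-\beta\|_2\le C\sqrt{s\log p/n},\qquad\|\tilde\beta-\beta\|_1\le Cs\sqrt{\log p/n}.$$

The second step is subsample-and-aggregate (Nissim et al., 2007), applied to the debiasing weights alone. All blocks share one pilot.

**Algorithm 4** (Blockwise private interval). *Input:* a number $r$.

1. Compute $\tilde\beta$ by Algorithm 3.
2. Form $M=\lfloor n/m\rfloor$ disjoint blocks of size $m=\lceil s\varepsilon\sqrt n\rceil$.
3. In block $l$, solve (2) with $A=\emptyset$ and $B=\sqrt{m/\log p}$ to obtain $\hat w_l$. Set
$$F_l=\tilde\beta_1+\frac1m\sum_{i\in\text{block }l}x_i^\top\hat w_l\,(y_i-x_i^\top\tilde\beta).$$
4. Apply Algorithm 1 to $h_D(t)=K+\Pi_K(\#\{l:F_l\le t\}-M/2)$, and output $[\hat t-r-1/n,\ \hat t+r+1/n]$.

**Theorem 4.** *Assume Conditions 3 and 4. For a sufficiently large constant $C_2$, take*
$$r=C_2\Big(\frac1{\sqrt n}+\frac{\sqrt s\,\log p}{n^{3/4}\sqrt\varepsilon}\Big).$$
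*For all large $n$, Algorithm 4 is $(\varepsilon,\delta)$-DP and has coverage at least $1-\alpha$ on $\mathcal P(s,p)$.*

The computation consists of $O(\log n)$ gradient evaluations, $O(s\log n)$ noisy maximizations, $M$ convex quadratic programs and one draw from a grid. By Theorem 1, the length is optimal up to logarithms.

In the example of Section 4 with $k=p$, Lemma 7 estimates the whole vector $\beta$ at the usual non-private rate. Yet for the single coordinate $\beta_1$, privacy costs a factor of about $n^{1/20}$.

## 6 Discussion

Under Conditions 1–3 and up to logarithms, private inference at rate $n^{-1/2}$ needs one of two things: a precision column with at most $n\varepsilon^2$ nonzero entries, or a regression vector with at most $\varepsilon\sqrt n$. Neither is needed without privacy. The distinction matters when $\varepsilon\to0$, for example when one budget is shared among many published quantities. For fixed $\varepsilon$, our bounds show a loss of at most a power of $\log p$.

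Several questions remain open. The upper and lower bounds differ by logarithmic factors, which are not negligible when $p$ is exponential in a power of $n$. Our intervals are conservative and use known bounds on $L$ and $\sigma$, whereas those of CLXZ have asymptotically exact coverage in their smaller model. We do not have a polynomial-time procedure that attains (1) for every $k$. Finally, our lower bound does not address jointly sub-Gaussian designs.

## Appendix A. Proofs

Write $\ell=\log p$, so that $\log n\le\ell$. Asymptotic statements are for large $n$, uniformly over the model.

### A.1 Proof of Lemma 1

The function $U$ changes by at most one between neighbors, so Fact 1 in Appendix B gives privacy.

Accuracy is trivial if $r\ge2$. Otherwise $t^*=\inf\{t:h_D(t)\ge K\}$ lies in $[-3,3]$. The nearest grid point $t$ satisfies $t-1/n<t^*<t+1/n$, so $U(t)=0$. Every grid point farther than $r+1/n$ from $\beta_1$ has $U=K$. These points have total probability at most $(6n+1)e^{-\varepsilon K/4}\le7/n$. Clipping cannot increase the distance to $\beta_1$. ∎

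### A.2 Proofs of the lower bounds

**Proof of Lemma 2.** The mean is zero by sign symmetry. In a common record $u^\top x=x_1$, and in a rare record $u^\top x=q\zeta'$. Hence
$$\mathbb E|x^\top(\mathbf e_1-u)|=d^{-1}\mathbb E|\zeta-q\zeta'|=1/q.$$

Put $a=1-1/d$. The law is invariant under permutations of $G$, so $\Sigma$ preserves the span of $\mathbf e_1$ and $u$. On this span it has the matrix
$$\begin{pmatrix}1&a\\a&1+a\end{pmatrix}.$$
Its trace is at most $3$ and its determinant is at least $1$, so its eigenvalues lie in $[1/3,3]$.

On vectors supported in $G$ and orthogonal to $u$, $\Sigma$ is a multiple of the identity. Since $\operatorname{tr}\Sigma_{GG}=d$, the multiple is $(d-1-a)/(d-1)=a\ge3/4$. On the remaining coordinates $\Sigma$ is the identity. Finally, $w^*$ lies in the span of $\mathbf e_1$ and $u$, so $\|w^*\|_0\le d+1$. ∎

**Proof of Lemma 3.** Put $a=\sqrt J/3$, so that $\mu\le\kappa a/J\le a/2$. By Fact 3, every polynomial $g$ of degree at most $J$ satisfies
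$$|g(\mu)-g(0)|\le\frac{2J\mu}a\sup_{[-a,a]}|g|\le2\kappa\sup_{[-a,a]}|g|.$$
The Hahn–Banach and Riesz theorems give a signed measure $\omega=\omega_+-\omega_-$ on $[-a,a]$ with $|\omega|([-a,a])\le2\kappa$ and $\int g\,d\omega=g(\mu)-g(0)$ for all such $g$. Taking $g=1$ shows that $\omega_+$ and $\omega_-$ have a common mass $\kappa'\le\kappa$. Set
$$\nu_0=\frac{\iota_0+\omega_+}{1+\kappa'},\qquad\nu_1=\frac{\iota_\mu+\omega_-}{1+\kappa'}.$$
These measures have the required atoms.

Let $m_j$ be the $j$th moment of $\nu_1-\nu_0$. Then $m_j=0$ for $j\le J$. Since $\mu\le\kappa a$, we have $|m_j|\le3\kappa a^j/(1+\kappa')$ for $j>J$. Also $\nu_0*\varphi\ge\varphi/(1+\kappa')$. The identity
$$\int\frac{\varphi(z-\theta)\varphi(z-\theta')}{\varphi(z)}\,dz=e^{\theta\theta'}\tag{3}$$
and the bound $j!\ge(j/e)^j$ now give
$$\chi^2\le(1+\kappa')\sum_{j>J}\frac{m_j^2}{j!}\le9\kappa^2\sum_{j>J}\Big(\frac{eJ}{9j}\Big)^j\le9\kappa^2\sum_{j>J}3^{-j}\le5\kappa^23^{-J}.\qquad∎$$

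We use privacy only through the next lemma, a standard coupling bound (compare Karwa and Vadhan, 2018).

**Lemma 8.** *Let $I$ be $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon$, and let $\sigma=1$. For any $\beta,\Delta\in\mathbb R^p$, sparse or not, the laws of $I$ under $\beta$ and $\beta+\Delta$ are within $2n\varepsilon\,\mathbb E|x^\top\Delta|$ in total variation.*

*Proof.* Outputs on neighbors are within $1-e^{-\varepsilon}+\delta\le2\varepsilon$ in total variation. Since $\mathrm{TV}\{N(0,1),N(a,1)\}\le|a|$, the two laws of one record can be coupled so that they differ with probability at most $\mathbb E|x^\top\Delta|$. Change the law of the records one at a time and add the $n$ bounds. ∎

We also use the usual two-point argument. Suppose that $I$ is valid, that $\Delta$ is admissible, and that the laws of $I$ under $0$ and $\Delta$ are within $1/6$ in total variation. Then
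$$\mathbb P_0(|I|\ge|\Delta_1|)\ge\mathbb P_0(0\in I,\ \Delta_1\in I)\ge1-2\alpha-1/6\ge1/3.\tag{4}$$
For any design on $\{-1,1\}^p$, this applies to $\Delta=\mathbf e_1/(6\sqrt n)$, because $\|X\Delta\|_2=1/6$. That choice does not use privacy. By Lemma 8, it also applies to $\Delta=\mathbf e_1/(12n\varepsilon)$. Hence
$$\mathbb E_0|I|\ge c\{n^{-1/2}+(n\varepsilon)^{-1}\}.\tag{5}$$

**Lemma 9.** *Assume Condition 3, and let $I$ be an $(\varepsilon,\delta)$-DP interval valid under $Q_d$. Put*
$$t=\frac{q}{600\,n\varepsilon},\qquad\mu=\frac1{150\,\varepsilon\sqrt n},\qquad\kappa=\frac s{32d}.$$
*The following hold for all large $n$.*

*(a) If $d<s$, then $\mathbb P_0(|I|\ge t)\ge1/3$.*

*(b) Let $s\le d\le s\varepsilon\sqrt n$. Let $\nu_0,\nu_1$ be laws on $[-\sqrt{\log n},\sqrt{\log n}]$ with $\nu_0(\{0\})\ge1-\kappa$, $\nu_1(\{\mu\})\ge1-\kappa$ and $d\,\chi^2(\nu_1*\varphi\,\|\,\nu_0*\varphi)\le1/200$. Then $\mathbb P_\beta(|I|\ge t)\ge1/3$ for some admissible $\beta$. If $\nu_0=\iota_0$, this holds at $\beta=0$.*

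*Proof.* Let $\Delta=t(\mathbf e_1-u)$. In both cases $t\to0$ by Condition 3. By Lemmas 2 and 8, adding $\Delta$ to any coefficient vector changes the law of $I$ by at most $2n\varepsilon t/q=1/300$. In case (a), $\Delta$ is admissible and (4) applies.

For (b), put $N=16n$ and define three priors.

- Under $\pi_0$, $\beta_G=\theta/\sqrt N$ with $\theta\sim\nu_0^{\otimes d}$, and all other entries vanish.
- The prior $\pi'$ is defined in the same way with $\theta\sim\nu_1^{\otimes d}$.
- The prior $\pi_1$ is the translate of $\pi'$ by $\Delta$.

Since $t/q=\mu/\sqrt N$, under $\pi_1$ we have $\beta_1=t$ and $\beta_G=(\theta-\mu\mathbf 1)/\sqrt N$. The prior $\pi'$ is dense, and we never use coverage under it.

*Admissibility.* Under $\pi_0$ and $\pi_1$, the expected number of nonzero entries in $G$ is at most $d\kappa=s/32$. By Markov's inequality, with probability at least $31/32$ there are at most $s-1$ of them. On that event $\|\beta\|_0\le s$ and $\|\beta\|_2^2\le t^2+4s\log n/N\le1$.

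*From $\pi_0$ to $\pi'$.* We have $\|x_G\|_2^2=d$ and $\|\Sigma_{GG}\|_{\rm op}\le2$. By Fact 4, $W=X_G/\sqrt N$ has operator norm at most one, except with probability $de^{-16n/d}$. This tends to zero because $d\le s\sqrt n=o(n/\log n)$.

Fix such an $X$. If $Z\sim N(\theta,I_d)$ and $Z'\sim N(0,I_n)$ are independent, then
$$WZ+(I_n-WW^\top)^{1/2}Z'\sim N(W\theta,I_n).$$
This is the law of $y$ given $X$ and $\theta$. Thus the data can be simulated from $Z$ without knowing $\theta$. The laws of the data under $\pi_0$ and $\pi'$ are therefore within
$$\mathrm{TV}\{(\nu_0*\varphi)^{\otimes d},(\nu_1*\varphi)^{\otimes d}\}+o(1)\le\tfrac12(e^{1/200}-1)^{1/2}+o(1)\le\tfrac1{25}.$$

*From $\pi'$ to $\pi_1$.* By the first paragraph, the law of $I$ changes by at most $1/300$. So the laws of $I$ under $\pi_0$ and $\pi_1$ are within $1/20$.

*Conclusion.* Under $\pi_1$, the event $t\in I$ has probability at least $1-\alpha-1/32$. Under $\pi_0$, so does the event that $\beta$ is admissible and $0\in I$. Hence
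$$\mathbb P_{\pi_0}(\beta\text{ admissible},\ |I|\ge t)\ge1-2\alpha-\tfrac1{16}-\tfrac1{20}>\tfrac13 .$$
Some admissible $\beta$ therefore has the stated property. If $\nu_0=\iota_0$, then $\pi_0$ is the unit mass at zero. ∎

**Proof of Theorem 1.** If $d_\circ<5$, take independent uniform signs as the design and use (5).

Otherwise let $q=\lfloor\sqrt{d_\circ-1}\rfloor\ge2$, $d=q^2$ and $Q=Q_d$. Then $d+1\le d_\circ\le3d$, so Condition 1 holds by Lemma 2. In view of (5), it suffices to check that Lemma 9 applies. If $d<s$, part (a) applies.

If $d\ge s$, then $d_\circ>s$, and hence $\psi:=s\varepsilon\sqrt n/d\ge\sqrt\Lambda\ge1$. Let $J=\lceil\log(e+s^2/d)\rceil$. Since $s^2/d=\psi\,s/(\varepsilon\sqrt n)$,
$$J\le1+\Lambda+\log\psi\le2\psi^2.$$
It follows that
$$\frac\kappa{3\sqrt J}\ge\frac1{96\sqrt2\,\varepsilon\sqrt n}\ge\mu .$$
Lemma 3 gives $\nu_0,\nu_1$ with the required atoms and $d\chi^2\le5d\kappa^2\cdot d/s^2=5/1024<1/200$. Also $\sqrt J/3\le\sqrt{\log n}$. So part (b) applies. ∎

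**Proof of Theorem 2.** Let $d_1=\min\{k,(sn\varepsilon^2)^{2/3}\}$. The claimed bound is $c\sqrt{d_1}/(n\varepsilon)$. The assumption $s\ge\varepsilon\sqrt n$ gives $d_1\le s\varepsilon\sqrt n$.

Choose the design as in the previous proof, with $d_1$ in place of $d_\circ$. The cases $d_1<5$ and $d<s$ follow from (5) and Lemma 9(a), both of which hold at $\beta=0$.

If $d\ge s$, take $\nu_0=\iota_0$ and $\nu_1=(1-\kappa)\iota_\mu+\kappa\,\iota_{-\mu(1-\kappa)/\kappa}$. The law $\nu_1$ has mean zero. It is supported in $[-1,1]$, because $\mu/\kappa=32d/(150s\varepsilon\sqrt n)\le1$. So its moments of order $j\ge2$ are at most $\mu^2/\kappa$ in absolute value. By (3),
$$d\chi^2\le d\Big(\frac{\mu^2}\kappa\Big)^2\sum_{j\ge2}\frac1{j!}\le\Big(\frac{32}{150^2}\Big)^2\frac{d^3}{(sn\varepsilon^2)^2}<\frac1{200}.$$
Lemma 9(b) completes the proof. ∎

### A.3 Proofs for Section 4

**Proof of Lemma 4.** Any set of size $2K$ meets the defining requirement vacuously, so $0\le h_D\le2K$. Monotonicity in $t$ is clear.

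Let $D$ and $D'$ differ in record $i$, and let $A$ meet the requirement for $D$. For $A'\supseteq A\cup\{i\}$, the value $f_{A'}$ is the same under both data sets. So $A\cup\{i\}$ meets the requirement for $D'$, and $h_{D'}\le h_D+1$. Symmetry and Lemma 1 finish the proof. ∎

**Proof of Lemma 5.** If $w$ minimizes a differentiable convex function over the $\ell_1$ ball of radius $b$, then its gradient $g$ at $w$ satisfies
$$g^\top w=\min_{\|w'\|_1\le b}g^\top w'=-b\|g\|_\infty.\tag{6}$$

*A population comparator.* Let $w^\circ$ minimize $\frac12w^\top\Sigma w-w_1$ over $\|w\|_1\le B/2$. Put $V=w^{\circ\top}\Sigma w^\circ$ and $\gamma=\|\Sigma w^\circ-\mathbf e_1\|_\infty$. By (6),
$$B\gamma/2=w_1^\circ-V\le\sqrt{LV}-V.$$
Hence $V\le L$, $w_1^\circ\le L$ and $\gamma\le L/(2B)$. If $B\ge2L\sqrt k$, then $\|w^*\|_1\le\sqrt k\|w^*\|_2\le B/2$, so $w^\circ=w^*$ and $\gamma=0$.

The variables $x_{ij}x_i^\top w^\circ$ are bounded by $B/2$ and have variance at most $L$. Bernstein's inequality, a union bound over $j$, and $B^2\ell\le m$ give
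$$\|(\widehat\Sigma_\emptyset-\Sigma)w^\circ\|_\infty\le C\sqrt{\ell/m}$$
with probability at least $1-2p^{-3}$. On this event, for all $|A|\le H$,
$$\|\widehat\Sigma_Aw^\circ-\mathbf e_1\|_\infty\le\eta:=\gamma+C\sqrt{\ell/m}+BH/m,\qquad B\eta\le C .$$

*The first two bounds.* Let $g=\widehat\Sigma_A\hat w_A-\mathbf e_1$ and $h=\hat w_A-w^\circ$. Then $\|h\|_1\le3B/2$, and (6) gives $g^\top h\le-\frac B2\|g\|_\infty$. Therefore
$$0\le h^\top\widehat\Sigma_Ah=g^\top h-(\widehat\Sigma_Aw^\circ-\mathbf e_1)^\top h\le-\tfrac B2\|g\|_\infty+\tfrac32B\eta .$$
So $\|g\|_\infty\le3\eta$, which is the first bound. The same display gives $h^\top\widehat\Sigma_Ah\le C$. Also $w^{\circ\top}\widehat\Sigma_Aw^\circ\le w_1^\circ+B\eta/2\le C$. Together these give $\|v_A\|_2^2=m\,\hat w_A^\top\widehat\Sigma_A\hat w_A\le Cm$.

*Stability.* Put $a_i=x_i^\top\hat w_\emptyset$ and $b_i=x_i^\top\hat w_A$, both bounded by $B$ in absolute value. The optimality conditions of the two programs give
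$$\sum_{i}a_i(b_i-a_i)\ge m(\hat w_{A,1}-\hat w_{\emptyset,1}),\qquad\sum_{i\notin A}b_i(a_i-b_i)\ge m(\hat w_{\emptyset,1}-\hat w_{A,1}).$$
Adding them and rearranging,
$$\|v_A-v_\emptyset\|_2^2=\sum_{i\notin A}(a_i-b_i)^2+\sum_{i\in A}a_i^2\le\sum_{i\in A}a_ib_i\le HB^2.\qquad∎$$

**Proof of Lemma 6.** Let $\xi$ now denote the vector of errors, and let $E_0$ be the event
$$\|X^\top\xi/n\|_\infty\le2\sqrt{\ell/n},\qquad\|\xi\|_\infty\le2\sqrt{\log n},\qquad\max_{j,j'}|(\widehat\Sigma_\emptyset-\Sigma)_{jj'}|\le3\sqrt{\ell/n}.$$
Gaussian tail bounds and Hoeffding's inequality give $\mathbb P(E_0)\ge1-6/n$. With $h=\hat\beta_A-\beta$,
$$f_A-\beta_1=\frac{v_\emptyset^\top\xi}n+\frac{(v_A-v_\emptyset)^\top\xi}n-(\widehat\Sigma_A\hat w_A-\mathbf e_1)^\top h.\tag{7}$$

*The last term.* On $E_0$, the vector $\beta$ is feasible for every Dantzig program with $|A|\le H$. Hence $\|h\|_1\le2\sqrt s\|h\|_2$ and $\|\widehat\Sigma_Ah\|_\infty\le2\lambda$. Since $s(3\sqrt{\ell/n}+H/n)\to0$,
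$$2\lambda\|h\|_1\ge h^\top\widehat\Sigma_Ah\ge\frac{\|h\|_2^2}L-\Big(3\sqrt{\frac\ell n}+\frac Hn\Big)\|h\|_1^2\ge\frac{\|h\|_1^2}{8Ls}.$$
So $\|h\|_1\le16Ls\lambda$. The assumptions give $s\lambda\sqrt\ell\to0$. On the event of Lemma 5, the last term of (7) is therefore at most
$$C\Big(\frac{s\lambda}B1\{B<2L\sqrt k\}+\frac1{\sqrt n}+\frac{BH}n\Big)$$
in absolute value.

*The Gaussian terms.* Condition on an $X$ in the event of Lemma 5, which fixes every $v_A$. The first term of (7) is at most $C/\sqrt n$ in absolute value, with probability at least $1-\alpha/2$.

The second term vanishes if $H=0$. Otherwise there are at most $(n+1)^H$ sets $A$, and each $(v_A-v_\emptyset)^\top\xi$ is centered Gaussian with variance at most $HB^2$. With probability at least $1-2/n$, all of them are at most $2BH\sqrt{\log(n+1)}$ in absolute value. Adding the failure probabilities completes the proof. ∎

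**Proof of Theorem 3.** We have $H=2K\le C\ell/\varepsilon$. Condition 3 gives $sH\ell=o(n)$ and
$$B^2(H+\ell)\le C(s\ell/\varepsilon+s\ell\sqrt n)=o(n).$$
So Lemmas 4 and 6 apply, and Lemma 4 gives privacy.

On the event of Lemma 6, the empty set meets the requirement defining $h_D(t)$ when $t<\beta_1-r$. No set of size below $2K$ meets it when $t>\beta_1+r$. By Lemma 1, the coverage is at least $1-\alpha/2-17/n\ge1-\alpha$.

The second term of $r(B,2K)$ is at most $C\sqrt{d_*}\,\ell^{3/2}/(n\varepsilon)$. The third vanishes if $d_*=k$. Otherwise $d_*=s(1+\varepsilon\sqrt n)$, so $s\lambda\le Cd_*\ell^{3/2}/(n\varepsilon)$, and the third term obeys the same bound as the second. ∎

**Proof of Corollary 1.** The lower bound $c/\sqrt n$ in (i) and (ii) follows from (4).

For (i), center the interval at $f_\emptyset$ with $H=0$ and $B=\sqrt{n/\ell}$. Then $s\lambda/B=2s\ell/n=o(n^{-1/2})$, and Lemma 6 applies.

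For (ii), take $B=\varepsilon\sqrt n/\ell^{3/2}$. Then $B\ge1$, $B^2(2K+\ell)=o(n)$, and the second term of $r(B,2K)$ is at most $C/\sqrt n$. If $k\ell^4\le n\varepsilon^2$, then $B\ge2L\sqrt k$ for large $n$, and the third term vanishes. If $s^2\ell^4\le n\varepsilon^2$, then $\lambda\le C\sqrt{\ell/n}$ and $s\lambda/B\le Cs\ell^2/(n\varepsilon)\le C/\sqrt n$. In both cases the coverage argument for Theorem 3 applies with $r=C/\sqrt n$.

Part (iii) follows from Theorem 2. ∎

### A.4 Proofs for Section 5

**Proof of Lemma 7.** *Privacy.* Given the earlier outputs, each $\hat g_j$ changes by at most $2R_t/n$ between neighbors. By Fact 1, each selection and each noisy value is $(\varepsilon_0,0)$-DP. There are $2s'T$ such steps. By Fact 2, their composition is $(\varepsilon',\delta)$-DP with $\varepsilon'\le\sqrt2\,\varepsilon/8+\varepsilon^2/32\le\varepsilon/2$.

*Size of the noise.* For every $C_1\ge1$ we have $T\le C\log n$, and so $1/\varepsilon_0\le C\sqrt s\,\ell/\varepsilon$. At most $p^3$ Laplace variables are drawn. With probability at least $1-1/n$, each is at most $4\ell$ times its scale in absolute value. Conditions 3 and 4 give $\sqrt s\,\ell^2/(n\varepsilon)\le n^{-1/2}$. So every noise variable in round $t$ is at most $CR_t/\sqrt n$ in absolute value. We work on this event and on $E_0$.

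*Induction.* We show for $t\le T$ that
$$\|b^t-\beta\|_2\le\rho_t,\qquad\|b^t-\beta\|_1\le3L^2\sqrt s\,\rho_t.\tag{8}$$
This holds at $t=0$. Suppose it holds at some $t<T$. Then no residual is clipped.

Put $g=\Sigma(b^t-\beta)$. The sum of $\|\hat g-g\|_\infty$ and the largest absolute noise is at most $C_3\sqrt{\ell/n}\,(1+\sqrt s\rho_t)$, where $C_3\ge1$ does not depend on $C_1$. Take $C_1\ge48LC_3$. Since $\rho_t\ge C_1\sqrt{s\ell/n}$ and $s\sqrt{\ell/n}\to0$, this sum is at most
$$\eta:=\frac{\rho_t}{24L\sqrt s}=\frac{L\theta_t}3.$$

Each selected index has $|\tilde g_j-g_j|\le\eta$. Since $\|g\|_2^2\le L^2\rho_t^2\le s'\eta^2$, some selected index $j'$ has $|g_{j'}|\le\eta$. Each unselected index $j$ lost to $j'$ in a noisy comparison, so $|g_j|\le3\eta$. Hence $\|\tilde g-g\|_\infty\le L\theta_t$.

Put $a=(I_p-\Sigma/L)(b^t-\beta)$, so that $\|a\|_2\le(1-L^{-2})\rho_t$. Each entry of $b^t-\tilde g/L$ is within $\theta_t$ of the corresponding entry of $\beta+a$. After soft-thresholding,
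$$|b_j^{t+1}-\beta_j|\le\begin{cases}|a_j|+3\theta_t,&\beta_j\ne0,\\(|a_j|-\theta_t)_+\le\min\{|a_j|,\ a_j^2/(4\theta_t)\},&\beta_j=0.\end{cases}$$
Therefore $\|b^{t+1}-\beta\|_2\le\|a\|_2+3\sqrt s\,\theta_t\le\rho_{t+1}$, and
$$\|b^{t+1}-\beta\|_1\le\sqrt s\,\rho_{t+1}+\frac{\|a\|_2^2}{4\theta_t}\le(1+2L^2)\sqrt s\,\rho_{t+1}.$$
This proves (8), and the case $t=T$ is the lemma. ∎

**Proof of Theorem 4.** Given $\tilde\beta$, one record affects at most one $F_l$. So $h_D$ is a counting score, and privacy follows from Lemmas 1 and 7 by composition.

Apply Lemma 5 with $H=0$ in each block. Its conclusions hold in all blocks with probability at least $1-2/n$. On this event and that of Lemma 7, the decomposition (7) gives
$$|F_l-\beta_1-Z_l|\le\frac{Cs\ell}{\sqrt{mn}},\qquad Z_l=\frac1m\sum_{i\in\text{block }l}x_i^\top\hat w_l\,\xi_i .$$
The $Z_l$ do not involve $\tilde\beta$. Given such an $X$, they are independent centered Gaussians with standard deviations at most $C_4/\sqrt m$.

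Put $\tau=3\{K+\sqrt{M\log(4/\alpha)/2}\}/M$. Then $\tau\to0$, because $K/M\le Cs\log n/\sqrt n\to0$. For $\tau\le1$,
$$\mathbb P(Z_l>C_4\tau/\sqrt m\mid X)\le\tfrac12-\tfrac\tau3 .$$
By Hoeffding's inequality, with probability at least $1-\alpha/4$, at most $M/2-K$ of the $Z_l$ exceed $C_4\tau/\sqrt m$. The same holds for the $-Z_l$.

On these events, the hypothesis of Lemma 1 holds for any $r$ at least
$$\frac{Cs\ell}{\sqrt{mn}}+\frac{C_4\tau}{\sqrt m}\le C\Big(\frac{s\ell}{\sqrt{mn}}+\frac{\sqrt m\,\ell}{n\varepsilon}+\frac1{\sqrt n}\Big).$$
Since $m\asymp s\varepsilon\sqrt n$, the stated $r$ qualifies when $C_2$ is large. The coverage is at least $1-\alpha/2-16/n\ge1-\alpha$. ∎

## Appendix B. Standard Tools

**Fact 1** (McSherry and Talwar, 2007; Dwork and Roth, 2014). Suppose finitely many scores $U_j$ each change by at most $\Delta$ between neighbors. Each of the following is $(\varepsilon,0)$-DP:

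- drawing $j$ with probability proportional to $\exp\{-\varepsilon U_j/(2\Delta)\}$;
- reporting the maximizing index after adding independent Laplace noise of scale $2\Delta/\varepsilon$;
- reporting one specified score plus Laplace noise of scale at least $\Delta/\varepsilon$.

**Fact 2** (Dwork and Roth, 2014). Privacy parameters add under adaptive composition. For any $\delta>0$, an adaptive composition of $N$ mechanisms, each $(\varepsilon_0,0)$-DP, is also $(\varepsilon_0\sqrt{2N\log(1/\delta)}+N\varepsilon_0(e^{\varepsilon_0}-1),\ \delta)$-DP.

**Fact 3** (Bernstein's polynomial inequality; DeVore and Lorentz, 1993, Chapter 4). If $g$ is a polynomial of degree at most $J$ and $|z|<a$, then $|g'(z)|\le J(a^2-z^2)^{-1/2}\sup_{[-a,a]}|g|$.

**Fact 4** (a consequence of Tropp, 2012, Theorem 1.1). Let $Y_i$ be independent positive semidefinite $d\times d$ matrices with $\|Y_i\|_{\rm op}\le R$. If $N\ge e^2\|\sum_i\mathbb EY_i\|_{\rm op}$, then $\mathbb P(\|\sum_iY_i\|_{\rm op}\ge N)\le de^{-N/R}$.
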